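# A Kesten–Stigum Barrier for Agglomerative Clustering with Local Linkage Functions, and How Grafting Crosses It

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical agglomerative clustering (HAC) accepts any linkage function, and tree grafting was introduced to repair its greedy merges. We determine, up to subpolynomial factors, how much noise HAC can tolerate with and without grafts. We work in the stochastic block model with $n$ points, $k$ clusters and edge probabilities $q<p\le 2/3$ of bounded ratio. Let $\chi=(p-q)^2/q$ and $\lambda=n\chi/k^2$, so that the Kesten–Stigum threshold is at $\lambda\asymp1$.

For a factor $\Lambda=e^{O(\sqrt{\log n})}$, we prove that if $\chi\le1/\Lambda$ and $1/k\le\lambda\ll1/\Lambda$, then HAC has vanishing dendrogram purity under *every* local linkage function, however expensive. Here local means that the function sees only the data on the two sets it scores. Conversely, a polynomial-time local linkage function gives purity tending to 1 when $\lambda\ge\log^5n$.

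The barrier survives $o(k)$ grafts. With $k$ grafts, however, an exponential-time local linkage function gives purity tending to 1 whenever $\lambda\gg(\log n)/k$.

## 1 Introduction

Best-first hierarchical agglomerative clustering repeatedly merges the two clusters that score highest under a *linkage function*. Much of its appeal is that this function can be anything, including a learned model that inspects two whole sets of points. Its familiar weakness is that a merge is permanent. Monath et al. [1] address this weakness with Grinch, whose *graft* operation detaches a subtree and places it beside a better partner.

Existing theory says little about what either ingredient is worth. Grinch is proved correct under *model-based separation*, a noiseless condition under which HAC is also correct. Two questions therefore remain. Can a sufficiently good linkage function make greedy clustering statistically optimal? If it cannot, how many grafts are needed?

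We answer both questions in the stochastic block model with a bounded ratio $p/q$, for linkage functions that see only the two sets being scored. This model has two well-known scales. Recovery becomes information-theoretically possible when the signal-to-noise ratio $\lambda$ is about $1/k$, up to logarithms [6, 7]. Known polynomial-time algorithms need $\lambda$ to be about 1, the *Kesten–Stigum threshold* [5, 8].

Our main result is that greedy merging stops at the second scale, up to a factor $e^{O(\sqrt{\log n})}$, even when the linkage function has unlimited computing power. The result uses no complexity assumption. It requires that a single pair of points be only weakly informative, which is automatic below the barrier when $k\le\sqrt n$. It also covers linkage functions that are retrained during the run on the clusters formed so far.

Two constructions complete the picture. An efficient linkage function reaches the barrier up to logarithms. One graft per cluster, together with an exponential-time linkage function, reaches the information-theoretic scale up to logarithms. Between the two scales, under the same weak-pair condition, $\gamma k$ grafts buy dendrogram purity $\Theta(\gamma\log(e/\gamma))$ for fixed $\gamma\in(0,1]$.

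## 2 Linkage Functions for Noisy Clustering

### 2.1 The Block Model

In model-based separation, the ground-truth clusters are the connected components of a graph. We allow the graph to contain false edges as well.

**Definition 1 (Block model).** Each point $x\in\mathcal X=\{1,\dots,n\}$ receives an independent uniform label $\sigma_x\in[k]$, where $k\ge2$. Given the labels, pairs are joined independently in a graph $G$, with probability $p$ if their labels agree and $q$ otherwise. The ground-truth clusters are the label classes.

Throughout, $\rho>1$ is a constant and
$$q<p\le\min(\rho q,\,2/3).$$
The parameters $k,p,q$ may depend on $n\to\infty$. Logarithms are natural unless a base is shown. We write
$$m=\frac nk,\qquad \chi=\frac{(p-q)^2}{q},\qquad \lambda=\frac{n\chi}{k^2}.$$
Thus $\chi$ measures the information in one pair. Up to factors depending on $\rho$, $\lambda$ is the Kesten–Stigum signal-to-noise ratio [8]. Note that $\chi\le\rho p$.

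**Example 1 (Sparse graph).** If $p=2q$ and $d=nq$, then $\lambda=d/k^2$. The two scales are average degrees of about $k$ and $k^2$.

**Example 2 (Weak classifier).** Suppose a classifier decides whether two points belong together and is correct with probability $1/2+\eta$, independently for each pair. For small $\eta$ we have $\lambda\asymp n\eta^2/k^2$. The two scales are cluster sizes of about $1/\eta^2$ and $\sqrt n/\eta$.

### 2.2 Local Linkage Functions

**Definition 2 (Locality).** A linkage function $f$ is *local* if $f(A,B)$ is determined by the sets $A,B$ and the induced graph $G[A\cup B]$.

A local function may use the indices of the points and the parameters $n,k,p,q$. We place no limit on its running time. Single, complete and average linkage on the entries of $G$ are local, as is any model applied to the pairwise evidence inside $A\cup B$. Some such restriction is necessary, since a function that sees all of $G$ can run any clustering algorithm and report the answer.

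### 2.3 Cluster Trees

A cluster tree is a rooted binary tree with leaf set $\mathcal X$. We identify each node with its set of leaves. The *dendrogram purity* $\mathrm{DP}(\mathcal T)$ [2, 3] is defined as follows. Choose a uniform pair of distinct points with the same label, and take the fraction of their least common ancestor that carries this label. Then $\mathrm{DP}(\mathcal T)$ is the mean of this fraction.

Our bounds use the concave nondecreasing function
$$h(\gamma)=\int_0^1\min(1,\gamma/a)\,da.$$
It equals $\gamma\log(e/\gamma)$ on $(0,1]$ and equals 1 for $\gamma\ge1$.

## 3 Merges, Grafts and the Barrier

### 3.1 HAC with Grafts

Algorithm 1 adds a budget of $g$ grafts to HAC. A root may take a subtree from another tree if that subtree prefers the root to its own sibling. This is the graft test of [1], initiated from a node with no sibling. For $g=0$ the algorithm is HAC.

> **Algorithm 1: $\mathrm{HAC}_g(f)$**
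>
> Start with $n$ single-leaf trees. While more than one tree remains:
>
> 1. List the pairs $(A,B)$ in which $A$ is a root and $B$ is a node of another tree.
> 2. Keep a pair if $B$ is a root (a *merge*). Also keep it if $B$ is not a root, fewer than $g$ grafts have been made, and $f(A,B)>f(B,\mathrm{sibling}(B))$ (a *graft*).
> 3. Take a kept pair maximizing $f(A,B)$, detach $B$, and make it the sibling of $A$.

The lower bound applies to a larger class.

**Definition 3 (Best-first procedure).** A best-first procedure maintains a forest, initially of single leaves, and a *record*, initially empty. Each step proceeds as follows.

1. Every pair of trees $\{A,B\}$, with $A=B$ allowed, either abstains or submits a real *bid* and a move. Its choice is an arbitrary function of $A$, $B$, the record and $G[A\cup B]$.
2. The highest bid wins, with ties broken by a fixed order on pairs.
3. The winner's move is performed. The pair, the move and $G[A\cup B]$ are appended to the record.

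A move is a merge of the two roots, or a graft, which is any other relocation of one subtree within these trees. The run ends when all pairs abstain, at which time one tree must remain. The procedure may use independent randomness.

This class includes $\mathrm{HAC}_g$ and mini-batch HAC under every local linkage function.

### 3.2 The Barrier

A set can recognize new members of a cluster only after it holds about $1/\chi$ of them. A good tree needs about $k$ disjoint sets of this kind, so $k/\chi$ points must be placed correctly before their destinations can recognize them.

A large tree elsewhere in the forest may be able to infer the labels of these points. But it can act on that knowledge only by winning a bid, and without grafts it then keeps the point. We show that each point consequently has a chance of only about $1/k$ of being placed correctly in this early phase. Success thus requires $n/k\gtrsim k/\chi$, that is, $\lambda\gtrsim1$.

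**Theorem 1.** *Let $u=e^{\sqrt{\log n}}$ and $\Lambda=u^{6+26\log\rho}$. Suppose that $\chi\le1/\Lambda$ and $\lambda\ge1/k$. For $n$ sufficiently large in terms of $\rho$, every best-first procedure that makes at most $g$ grafts satisfies*
$$\mathbb E\,\mathrm{DP}(\mathcal T)\le h\!\left(\frac{32g}{k}+\Lambda\lambda\right)+\frac{5\rho}{u}.$$

The proof is in Appendix A.

### 3.3 Reaching the Barrier

The counting above also suggests a construction. Sacrifice a small set $J$ that is large enough to classify any other point. Set aside one pool of points per cluster, and let $J$ absorb the points that lie in the wrong pool. The survivors of each pool form a pure seed, which then collects the rest of its cluster.

**Theorem 2.** *If $\lambda\ge\log^5n$, there is a symmetric local linkage function, computable in polynomial time, under which HAC has $\mathrm{DP}(\mathcal T)\to1$ in probability.*

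### 3.4 Crossing the Barrier

With grafts, the pools are unnecessary. The set $J$ collects one cluster, is grafted out from beneath it, and goes on to collect the next.

**Theorem 3.** *Suppose that $\lambda k/\log n\to\infty$ and $1\le g\le k$. There is a symmetric local linkage function under which $\mathrm{HAC}_g$ has $\mathrm{DP}(\mathcal T)\ge h(g/k)/6$ with probability tending to 1. For $g=k$, it has $\mathrm{DP}(\mathcal T)\to1$ in probability.*

This linkage function uses exhaustive search. Both constructions are given in Appendix B.

## 4 The Value of a Graft

Concavity gives $h(32\gamma)\le32h(\gamma)$, so Theorems 1 and 3 match up to constants.

**Corollary 1.** *Suppose that $\chi\le1/\Lambda$, that $(\log n)/k\ll\lambda\ll1/\Lambda$, and that $g\le k$ with $g/k\to\gamma$. The best expected purity of $\mathrm{HAC}_g$ over all local linkage functions lies between $h(\gamma)/6-o(1)$ and $32h(\gamma)+o(1)$. It tends to 0 if $g=o(k)$ and to 1 if $g=k$.*

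For example, take $k=n^{1/4}$, $q=n^{-5/8}$ and $p=2q$. Then HAC has vanishing purity under every local linkage function. Adding $n^{1/4}$ grafts to its $n-1$ merges makes purity tending to 1 achievable.

Monath et al. [1] observe experimentally that grafts have little immediate effect on purity but a much larger eventual effect. Corollary 1 proves that a vanishing fraction of non-greedy moves can decide the outcome. It is not an analysis of Grinch itself, whose insertions and rotations already rearrange the interior of the tree.

Two restrictions in Theorem 1 matter. First, locality excludes features computed from the whole graph, such as degrees or spectral embeddings. Second, losing bids do not enter the record. No similar bound can hold for an algorithm that freely reads losing scores, because it could consult the set $J$ without merging anything into it.

## 5 Related Work

Perch [2] and Grinch [1] use rotations and grafts to recover separated clusterings in any arrival order. HAC also succeeds under their assumptions, so those guarantees do not distinguish greedy from non-greedy accuracy. Locality is central to the characterization of linkage-based clustering by Ackerman, Ben-David and Loker [4].

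Particular linkage rules have been analyzed in planted models, often after a spectral step or from initial clusters [10, 11, 12]. We know of no earlier noise threshold that applies to all local linkage functions.

Decelle et al. [5] conjectured that the Kesten–Stigum threshold is the limit of efficient recovery for fixed $k$. Information-theoretic thresholds appear in [6, 7]. Lower bounds for restricted algorithms include those for low-degree polynomials [8, 13] and for algorithms that see a bounded-radius neighborhood [14]. In particular, Chin et al. [8] prove low-degree hardness below the threshold for $k\le n^{1/2-\Omega(1)}$. These results do not apply to HAC, whose linkage function may perform any computation on a set of any size. Theorem 2 uses the convex program of Chen, Sanghavi and Xu [9], and Theorem 3 uses exhaustive search in the spirit of [6].

Our proof borrows several ideas. Comparing runs that differ at one point is a standard leave-one-out method. Randomizing a threshold to hide one point's contribution comes from differential privacy [15]. Questions that are charged only for one of their answers appear in bomb query complexity [16] and target charging [17]. Lemma 2 is analogous to the square-root bound of O'Donnell and Servedio for decision trees [18].

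## 6 Conclusion

In block models with bounded $p/q$ and weakly informative pairs, best-first merging under local linkage functions has its threshold at the Kesten–Stigum scale, up to subpolynomial factors. More computation in the linkage function does not move this threshold, but it does once one graft per cluster is allowed. It remains open whether $\Lambda$ can be made polylogarithmic throughout, what happens for unbounded $p/q$, and whether a natural learned linkage function can match our constructions.

## References

1. N. Monath, A. Kobren, A. Krishnamurthy, M. Glass, A. McCallum. Scalable hierarchical clustering with tree grafting. KDD 2019. arXiv:2001.00076.
2. A. Kobren, N. Monath, A. Krishnamurthy, A. McCallum. An online hierarchical algorithm for extreme clustering. arXiv:1704.01858.
3. K. Heller, Z. Ghahramani. Bayesian hierarchical clustering. ICML 2005.
4. M. Ackerman, S. Ben-David, D. Loker. Characterization of linkage-based clustering. COLT 2010.
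5. A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Phys. Rev. E, 2011.
6. J. Banks, C. Moore, J. Neeman, P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. COLT 2016.
7. Y. Chen, J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. JMLR, 2016.
8. B. Chin, E. Mossel, Y. Sohn, A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. COLT 2025. arXiv:2503.03047.
9. Y. Chen, S. Sanghavi, H. Xu. Improved graph clustering. IEEE Trans. Inf. Theory, 2014. arXiv:1210.3335.
10. V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, C. Mathieu. Hierarchical clustering: objective functions and algorithms. arXiv:1704.02147.
11. D. Ghoshdastidar, M. Perrot, U. von Luxburg. Foundations of comparison-based hierarchical clustering. arXiv:1811.00928.
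12. M. Dreveton, D. Kuroda, M. Grossglauser, P. Thiran. When does bottom-up beat top-down in hierarchical community detection? arXiv:2306.00833.
13. S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. FOCS 2017.
14. V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. arXiv:1404.6325.
15. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
16. C. Y.-Y. Lin, H.-H. Lin. Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester. Theory of Computing, 2016.
17. E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
18. R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. SIAM J. Comput., 2007.

## Appendix A: Proof of Theorem 1

Fix the procedure's random choices, so that it is deterministic. Treat stopping as an extra bidder that loses to every bid and beats every abstention. Integers $s\ge2$ and $D\ge1$ will be chosen at the end. Write $n_c(A)$ for the number of points of $A$ with label $c$.

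**Definition 4 (Heavy and clean).** A set $A$ is *heavy* if $n_c(A)\ge2s$ for some $c$. A tree of the current forest is *clean* if none of its points has belonged to a tree that took part in a graft.

We will show that the final tree has few disjoint heavy nodes. The main tool is a modified run in which one point is shielded from heavy trees.

**Definition 5 (Shadow run).** Fix a point $x$ and integers $\tau'_1,\dots,\tau'_k\le2s$. Let $A_x$ denote the current tree of $x$. Another tree is *admissible* if it is clean and not heavy. The *shadow run* follows the procedure, except that it discards the bid of $\{A_x,B\}$ whenever $B\ne A_x$ is inadmissible.

As soon as $n_c(A_x\setminus\{x\})\ge\tau'_c$ for some $c$, the run halts and *guesses* the least such $c$. It halts without a guess if $A_x$ takes part in a graft, if stopping wins, or if $n+g$ steps pass. On records that never occur in a true run, extend the procedure arbitrarily.

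The shadow run is a function of $G$, $\tau'$ and the labels of points other than $x$. It does not use $\sigma_x$.

For the next two lemmas, fix a label $c$, all labels other than $\sigma_x$, and all of $G$ except the vector $\xi$ of edge indicators between $x$ and the other points of label $c$. Let $P_\theta$ make the coordinates of $\xi$ independent Bernoulli$(\theta)$.

A coordinate is *acquired* when the tree containing its point wins a step jointly with $A_x$. Fewer than $4s$ coordinates are acquired: fewer than $2s$ before the last such step, and fewer than $2s$ in it. Let $F$ be the event that the run guesses $c$ and at most $D$ acquired coordinates equal 1.

Both lemmas simulate the run while gradually exposing $\xi$. Acquired coordinates are always exposed, and the simulation stops if more than $D$ of them equal 1. The *block* of an admissible tree $B$ is its set of unexposed coordinates. It has size less than $2s$. Given what has been exposed, the bid of $\{A_x,B\}$ depends only on this block, and all bids not of this form are known.

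We only ever expose whole blocks of current trees. Since a clean tree is a union of trees from any earlier time, we have the following property.

> **Nesting.** An earlier block is now either entirely exposed or entirely unexposed. In the second case, each current block contains it or is disjoint from it.

**Lemma 1 (Sparse Transfer Lemma).** *If $20e\,sp\le1$, then $P_p(F)\le\rho^{2D}P_q(F)+(20e\,sp)^D$.*

*Proof.* Simulate a step as follows. Compute *provisional* bids by setting every unexposed coordinate to zero. While the provisional leader has a nonempty block, expose that block and recompute. Call each such exposure an *inspection*. Then announce the true winner and expose its block.

The vectors $\xi$ consistent with a transcript are described by the exposed values and by constraints saying that a given pair lost a given step. Each constraint concerns one block. If that block is unexposed, the zero pattern satisfies the constraint. Indeed, its provisional bid lost to the final leader of that step, whose provisional and true bids agree. By nesting, the consistent vectors form a product over the maximal unexposed constrained blocks and the remaining free coordinates, and every factor contains zero.

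Let $E$ be the factor of one such block. Every nonzero pattern on fewer than $2s$ coordinates has likelihood ratio at least
$$\frac pq\left(\frac{1-p}{1-q}\right)^{2s}\ge\frac pq\bigl(1-4s(p-q)\bigr)\ge1,$$
because $q\le1/2$ and $4sp\le1$. The complement of $E$ consists of nonzero patterns, so $P_p(E)\le P_q(E)$. Hence a transcript that exposes $j$ ones has likelihood ratio at most $\rho^j$.

It remains to bound the $P_p$-probability that inspections find at least $D$ ones. Stop when they do. At most $D$ inspections find a one. An inspection that finds only zeros leaves the leader unchanged and is the last of its step. Then either its coordinates are acquired, or another pair wins with a nonzero block. The latter occurs at most $D+1$ times. The total number of inspected coordinates is therefore at most
$$2sD+4s+2s(D+1)\le10sD.$$

Given the past, an inspected block of size $j$ has the product law conditioned on an event containing zero. So for $z\ge1$, its number $N$ of ones satisfies
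$$\mathbb E[z^N\mid\text{past}]\le\frac{(1-p+pz)^j}{(1-p)^j}\le e^{2pzj}.$$
The product of $z^Ne^{-2pzj}$ over inspections is thus a supermartingale. With $z=1/(20sp)$, the probability of finding at least $D$ ones is at most $z^{-D}e^{20pzsD}=(20e\,sp)^D$. Outside this event, every transcript in $F$ exposes at most $2D$ ones. ∎

Lemma 1 needs $s\lesssim1/p$. When $p$ is close to $q$, we need the much larger value $s\approx1/\chi$. Put $L=\lceil\log_2n\rceil+5$.

**Lemma 2 (Weak-Signal Transfer Lemma).** *If $sp\ge1$, $s\chi\le L^{-9}$ and $D=\lceil100sp\rceil$, then $P_p(F)\le2P_q(F)+1/n$ for large $n$.*

*Proof.* Fix $\theta\in[q,p]$ and work under $P_\theta$. For a set $I$ of coordinates, put $Z_I=\sum_{i\in I}(\xi_i-\theta)$ and $v=\theta|I|$. Let $Z$ be the sum over all coordinates. We construct a transcript that determines $F$ and for which $M=\mathbb E[Z\mid\text{transcript}]$ satisfies
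$$P_\theta\bigl(M>11L^4\sqrt{sp}\bigr)\le n^{-8}.\tag{1}$$

*Step 1: the simulation.* A *probe* is a yes/no question about a nonempty block $I$. At the time of a probe, write $\bar Z=Z_I-\mathbb E[Z_I\mid\text{past}]$, and let $a$ be the conditional probability of yes.

To simulate a step, list the finitely many possible combinations of pair and bid, from best to worst. Ask in turn whether the pair makes that bid. The first yes identifies the winner, whose block is then exposed. These questions are *bid probes*. Questions that involve no unexposed coordinate have known answers.

Before the first bid probe on each tree, make one *range probe*, which asks whether $|\bar Z|>L^2\sqrt{1+v}$. There are at most $2n$ range probes, since the clean trees form a laminar family.

A block has *level* 0 if $v\le1/8$, and level $j\ge1$ if $2^{j-4}<v\le2^{j-3}$. All levels are less than $L$. A probe is *live* if it was answered no and its block is still unexposed. Before each probe on $I$, let $H$ be its value $a$ plus the values $a$ of all live probes of the same level inside $I$.

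- If $H>1/L$, we *open* the probe: we expose $I$, which also supplies the answer.
- Otherwise we *ask* it: we learn the answer, and expose $I$ only if it is yes.

If an asked range probe is answered yes, we abort and expose all of $\xi$.

*Step 2: conditioning preserves concentration.* We claim that at every probe
$$\mathbb E[e^{t\bar Z}\mid\text{past}]\le e^{32vt^2}\qquad(|t|\le1).\tag{2}$$

For a law on $\{0,1\}^I$, define $\varphi=\log\mathbb E\cosh(t(Z_I-Z'_I))$, where $Z_I'$ is an independent copy. By symmetry, $\varphi=\log\mathbb Ee^{t(Z_I-Z_I')}$. So $\varphi$ is additive over independent parts, and by Jensen's inequality it bounds the centered log moment generating function. A single coordinate has $\varphi\le2\theta t^2$. Since $\cosh-1\ge0$, conditioning on an event of probability at least $\beta$ gives a new value $\varphi'$ with
$$e^{\varphi'}\le1+\beta^{-2}(e^\varphi-1)\le e^{\beta^{-2}\varphi}.$$

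Given the past, the unexposed coordinates have the product law conditioned on no for every live probe. Let $I$ be the block of a live probe, of level $j$, and consider the live probes inside $I$. By nesting and the chain rule, the probability under the product law that all are answered no is $\prod_i(1-a_i)$. The same formula holds for the subfamily of levels below $j$.

Conditioning only on that subfamily gives a product over lower-level blocks and single coordinates. Under this law, the probes of level $j$ are all answered no with probability
$$\prod_{i\text{ of level }j}(1-a_i)\ge1-1/L,$$
because $H\le1/L$ when the last probe on $I$ was asked. By induction on $j$, conditioning on all live probes inside $I$ gives
$$\varphi\le(1-1/L)^{-2(j+1)}\,2vt^2\le32vt^2.$$
Any current block is a union of independent maximal live blocks and free coordinates. This proves (2).

Taking $t=\pm(1+v)^{-1/2}$ in (2), a range probe has $a\le2e^{32-L^2}\le n^{-10}$. So we abort with probability at most $2n^{-9}$. If we do not abort, the asked range probes change the conditional mean of $Z$ by at most 1 in total.

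*Step 3: charging.* Let a bid probe *pay* $y=v+\mathbf 1[\xi_I\ne0]$ if its answer is yes, and $y=0$ otherwise. Put $\pi=\mathbb E[y\mid\text{past}]\ge av$, and let $\Pi$ be the sum of $\pi$ over all bid probes.

A block that pays is acquired, so the total payment is at most $4s\theta+D+1\le Y:=106sp$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the product of $e^{(\pi/2-y)/Y}$ over bid probes is a supermartingale. Therefore
$$P_\theta\bigl(\Pi>2Y(1+10\log n)\bigr)\le n^{-10}.\tag{3}$$

Every asked bid probe has $\pi\ge a(1+v)/9$. This is immediate when $v>1/8$. At level 0, the zero pattern has probability at least $7/8$ under the product law. The event that this probe and all live probes inside $I$ are answered no has probability at least $1-1/L>1/8$, so it contains the zero pattern. Hence yes implies $\xi_I\ne0$, and $\pi=a(1+v)$.

Now consider an opening of a block with parameter $v$. The bid probes counted in $H$ contribute at least $1/(2L)$ to it, since range probes contribute at most $2n^{-9}$. Each of these bid probes has $\pi_i\ge a_iv/2$. For the current probe, and at positive levels, this follows from $v_i\ge v/2$. For earlier probes at level 0, it follows from $\pi_i\ge a_i$. Thus $v\le4L\sum_i\pi_i$. No probe is counted in two openings, so
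$$\sum_{\text{openings}}v\le4L\,\Pi.\tag{4}$$

*Step 4: the martingale.* Let $\Delta$ be the change in the conditional mean of $Z$ caused by one probe, including any exposure. Only the probed block contributes, since it is conditionally independent of the other coordinates. Set $t=1/(L^3\sqrt{sp})$.

At an opening, $\Delta=\bar Z$ and (2) applies. At an asked bid probe, the earlier range probe guarantees $|\bar Z|\le b:=2L^2\sqrt{1+v}$. Hence $|\Delta|\le b$ on yes. Since $\Delta$ has mean zero, $|\Delta|\le ab/(1-a)$ on no. Therefore
$$\mathbb E[\Delta^2\mid\text{past}]\le2ab^2\le72L^4\pi.$$
As $v\le2sp$, we have $tb\le1$, and so $\mathbb E[e^{t\Delta}\mid\text{past}]\le e^{72L^4\pi t^2}$.

Let $M'$ be the sum of $\Delta$ over openings and asked bid probes. These bounds and (4) give
$$\mathbb E\exp\bigl(tM'-200L^4t^2\Pi\bigr)\le1.$$
Outside the event in (3), $200L^4t^2\Pi=O(1/L)$. So $tM'\le1+10\log n$ with probability at least $1-2n^{-10}$. Unless we abort, $M\le M'+1$. This proves (1).

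*Step 5: interpolation.* The transcript determines $F$, and $|M|\le n$. Differentiating the product measure gives
$$\frac{d}{d\theta}P_\theta(F)=\frac{\mathbb E[\mathbf 1_FZ]}{\theta(1-\theta)}=\frac{\mathbb E[\mathbf 1_FM]}{\theta(1-\theta)}\le\frac3q\left(11L^4\sqrt{sp}\,P_\theta(F)+n^{-7}\right).$$
We have $\frac{p-q}{q}L^4\sqrt{sp}\le L^4\sqrt{\rho s\chi}=o(1)$. Grönwall's inequality on $[q,p]$ completes the proof. ∎

We now return to the true run. For the analysis only, draw independent thresholds $\tau_c=2s-\Gamma_c$, where $\Pr(\Gamma_c=j)=2^{-j-1}$ for $j\ge0$.

**Definition 6 (Births and founders).** A set $A$ is *ripe* if $n_c(A)\ge\tau_c$ for some $c$. A tree is *fresh* if it is clean and not ripe. A *birth* is a merge of two fresh trees whose union $A$ is ripe. Its *founders* are the points of $A$ carrying the least label $c$ with $n_c(A)\ge\tau_c$. A founder is *sparse* if it is adjacent to at most $D$ other founders of that birth.

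Heavy sets are ripe. A birth with label $c$ has between $\tau_c$ and $4s$ founders, and different births involve disjoint sets.

**Lemma 3 (Founder Lemma).** *Let $R\ge1$. Suppose that $P_p(F)\le R\,P_q(F)+1/k$ for every choice of the data fixed before Lemma 1. Then the expected number of sparse founders is at most $4Rm$.*

*Proof.* Fix $x$, and write $F_c(\tau')$ for the event $F$. Let $\Pr_c$ be the model conditioned on $\sigma_x=c$. Let $\Pr_0$ be the model in which every edge at $x$ has probability $q$. Averaging the hypothesis gives
$$\Pr\nolimits_c(F_c(\tau'))\le R\Pr\nolimits_0(F_c(\tau'))+1/k.$$
The shadow run makes at most one guess, so the events $F_c(\tau')$ are disjoint. Hence
$$\sum_c\Pr\nolimits_c(F_c(\tau'))\le R+1.\tag{5}$$

Suppose that $\sigma_x=c$ and $x$ is a sparse founder. Up to and including this birth, the tree of $x$ takes part only in merges with fresh trees, and these are admissible. So the shadow run discards only losing bids.

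Take $\tau'=\tau-e_c$, where $e_c$ is the $c$th unit vector. A set $A\ni x$ is ripe exactly when $n_{c'}(A\setminus\{x\})\ge\tau'_{c'}$ for some $c'$. The shadow run therefore agrees with the true run, halts at the birth and guesses $c$. Its acquired coordinates are those of the other founders. Thus $F_c(\tau-e_c)$ occurs.

The threshold vector $\tau$ is twice as likely as $\tau-e_c$. Changing variables and applying (5),
$$\Pr(x\text{ is a sparse founder})\le\frac2k\sum_{\tau'}\Pr(\tau=\tau')\sum_c\Pr\nolimits_c(F_c(\tau'))\le\frac{4R}k.$$
Sum over $x$. ∎

Let $w(T)$ be the largest number of pairwise disjoint heavy nodes in a tree $T$.

**Lemma 4 (Grafting Lemma).** *If every $\tau_c\ge2$, then $w(\mathcal T)$ is at most $4g$ plus the number of births.*

*Proof.* Let $\Phi$ be the sum of $\max(1,w(T))$ over the trees that are not fresh. Initially $\Phi=0$, and fresh trees have $w=0$.

A merge of $A$ and $B$ produces a tree with $w\le\max(1,w(A)+w(B))$. So a merge increases $\Phi$ only at a birth, and then by 1.

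After a graft, every node is an old node, as a set, except on two chains: the former ancestors and the new ancestors of the moved subtree. A disjoint family uses at most one node from each chain. The sum of $w$ over the trees involved thus grows by at most 2. At most two trees result, so $\Phi$ grows by at most 4. ∎

**Lemma 5 (Purity Lemma).** *If $m\ge2$ and every label class has at most $2m$ points, then $\mathrm{DP}(\mathcal T)\le h(8w(\mathcal T)/k)+4s/m$.*

*Proof.* By convexity, at least $km(m-1)\ge km^2/2$ ordered pairs of distinct points have equal labels. For each $x$, fewer than $2s$ such pairs $(x,y)$ have a least common ancestor that is not heavy. These pairs contribute at most $4s/m$.

Consider the pairs whose least common ancestor is heavy and has purity at least $a$. That ancestor has at most $2m/a$ leaves. Among heavy nodes of size at most $2m/a$, the maximal ones are disjoint, so they cover at most $2m\,w(\mathcal T)/a$ points. Each point has at most $2m$ partners. These pairs therefore form a fraction at most $8w(\mathcal T)/(ka)$. Integrate over $a\in(0,1]$. ∎

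We now prove Theorem 1.

*Proof.* We have $m\chi=\lambda k\ge1$, so $m\ge\Lambda$ and $k\le n$. Put $\varepsilon=(p-q)/q$, so that $\chi=q\varepsilon^2$.

**Case 1: $\varepsilon\ge1/u$.** Take $s=\lfloor1/(20e\,pu)\rfloor$ and $D=\lceil12\sqrt{\log n}\rceil$. Then $(20e\,sp)^D\le n^{-12}$. Lemma 1 gives the hypothesis of Lemma 3 with $R=\rho^{2D}\le u^{26\log\rho}$. In this case $\chi/\rho\le p\le\rho u^2\chi$.

**Case 2: $\varepsilon<1/u$.** Take $s=\lfloor1/(u\chi)\rfloor$ and $D=\lceil100sp\rceil$. Then $sp\ge1/(2u\varepsilon^2)\ge u/2$ and $s\chi\le1/u\le L^{-9}$. Lemma 2 gives the hypothesis of Lemma 3 with $R=2$.

In both cases, for large $n$,
$$u\le\frac1{u^4\chi}\le s\le\frac\rho{u\chi}\qquad\text{and}\qquad\left(\frac{8e\,sp}{D}\right)^{D/4}\le n^{-3}.\tag{6}$$

Let $\mathcal E$ be the event that:

- every label class has at most $2m$ points;
- every $\tau_c\ge s$;
- every set of $\ell\in[s,4s]$ points spans fewer than $D\ell/4$ edges.

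The first two conditions fail with probability at most $ke^{-m/3}$ and $k2^{-s}$. By the binomial tail bound and (6), a fixed $\ell$-set violates the third with probability at most $(2e\ell p/D)^{D\ell/4}\le n^{-3\ell}$. There are at most $n^\ell$ such sets. Hence $\Pr(\mathcal E)\ge1-3/n$.

On $\mathcal E$, at least half the founders of each birth are sparse, so each birth has at least $s/2$ sparse founders. Lemmas 3 and 4 give
$$\mathbb E[w(\mathcal T)\mathbf 1_{\mathcal E}]\le4g+8Rm/s.$$
By Lemma 5 and the concavity of $h$,
$$\mathbb E\,\mathrm{DP}(\mathcal T)\le h\!\left(\frac{32g}k+\frac{64Rm}{sk}\right)+\frac{4s}m+\frac3n.$$
Finally, (6) gives $64Rm/(sk)\le64Ru^4\lambda\le\Lambda\lambda$ and $4s/m\le4\rho/u$. ∎

## Appendix B: Proofs of Theorems 2 and 3

Let $r=\lceil C_0\log n/\chi\rceil$, where $C_0$ is sufficiently large in terms of $\rho$, and let $\delta=p-q$. By Bernstein's inequality, the average of $N$ independent Bernoulli variables with means at most $p$ differs from its expectation by more than $\delta/10$ with probability at most
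$$2\exp(-N\chi/(300\rho)).\tag{7}$$

We also use two consequences of Chernoff's bound. A fixed set of at least $2kr$ points contains $r$ points of every label, except with probability $n^{-3}$. Moreover, $m\gg\log n$ under either theorem. So for a fixed set of $o(n)$ points, with high probability every class has $(1+o(1))m$ points, of which $o(m)$ lie in that set.

**Lemma 6 (Reference Lemma).** *Let $J$ be a fixed set of at least $2kr$ points. There is a classifier $\psi(x)\in[k]$, determined by $G[J\cup\{x\}]$, that with high probability equals $\sigma_x$ for all $x\notin J$, up to one permutation of the labels. If $\lambda\ge\log^5n$ and $|J|=\lceil n/\sqrt{\log n}\rceil$, such a classifier is computable in polynomial time.*

*Proof.* Condition on labels for which $J$ contains $r$ points of each class. By (7) and a union bound over at most $2n^{2r}$ choices, with high probability the edge density inside every $r$-set, and between every two disjoint $r$-sets, is within $\delta/10$ of its mean.

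Search $J$ for disjoint $r$-sets $W_1,\dots,W_k$ with internal densities at least $p-\delta/10$ and pairwise densities at most $q+\delta/10$. Subsets of the true classes qualify. In any qualifying family, at least $4/5$ of the pairs inside $W_i$ have equal labels, so one label occupies at least $4/5$ of $W_i$. At most $1/5$ of the pairs between two sets have equal labels. Since $(4/5)^2>1/5$, the dominant labels are distinct.

Let $\psi(x)$ be the index of the set in which $x$ has the most neighbors. If the search fails, define $\psi$ arbitrarily. Given the labels, the edges from $x$ to $J$ are independent of $G[J]$. The mean density from $x$ to the correct set is at least $q+4\delta/5$, and to any other it is at most $q+\delta/5$. Apply (7) and a union bound.

For the last claim we use Theorem 1 of [9]. It states that, for an absolute constant $c_1$, a polynomial-time convex program exactly recovers a planted partition on $N$ vertices with smallest class size $K$, with probability at least $1-4N^{-8}$, provided
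$$\frac{p-q}{\sqrt{p(1-q)}}\ge c_1\max\left(\frac{\sqrt N}K,\frac{\log^2N}{\sqrt K}\right).$$
Here $N=|J|$, and $K\ge N/(2k)$ with high probability. The left side is at least $\sqrt{\chi/\rho}$, and $N\chi\ge k^2\log^{4.5}n$, so the condition holds. Take $r$ points from each recovered class as the sets $W_i$. ∎

In the tables below, each rule applies with its arguments in either order. Unlisted pairs score 0. The classifier is used only when $J\cup\{x\}\subseteq A\cup B$, so both linkage functions are local.

*Proof of Theorem 2.* Fix $J$ of size $\lceil n/\sqrt{\log n}\rceil$. Fix disjoint pools $Q_1,\dots,Q_k$ outside $J$, each of size $2kr$. Their union $Q$ has size $O(n\log n/\lambda)=o(n)$.

| Condition on $(A,B)$ | Score |
|---|---|
| $A,B\subseteq J$ | 4 |
| $A\supseteq J$, $B=\{x\}$, $x\in Q_c$ and $\psi(x)\ne c$ | 3 |
| $A,B\subseteq Q_c$ for some $c$ | 2 |
| $A$ meets $Q$ but not $J$, $B=\{x\}$, $x\notin J\cup Q$, and $x$ is adjacent to at least a $(p+q)/2$ fraction of $A\cap Q$ | 1 |

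HAC first assembles $J$, which then absorbs every pool point that $\psi$ assigns elsewhere. The survivors in each pool merge next. With high probability they form $k$ pure seeds with distinct labels, each of size at least $r$.

Each seed is one of the $k^2$ intersections of a pool with a class. By (7) and a union bound, every point outside $J\cup Q$ passes the last test for its own seed and for no other. So every class has a pure node containing all but $o(m)$ of its points, and $\mathrm{DP}(\mathcal T)=1-o(1)$. ∎

*Proof of Theorem 3.* Fix $J$ of size $2kr$, and disjoint pairs $Y_i=\{a_i,b_i\}$ outside $J$ for $1\le i\le g+1$. Together these contain $o(n)$ points. Call all other points *ordinary*. For ordinary $x$, let $i(x)\in[g]$ be congruent to $\psi(x)$ modulo $g$.

| Condition on $(A,B)$ | Score |
|---|---|
| $A,B\subseteq J$ | $k+6$ |
| $A=J$ and $B=Y_i$ | $4+i$ |
| $B=\{x\}$ with $x$ ordinary, and $A\supseteq J\cup Y_{i(x)}$ | $3+1/\psi(x)$ |
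| $A=\{a_i\}$ and $B=\{b_i\}$ | $1+1/i$ |

The algorithm assembles $J$, forms $Y_1$, and merges the two. The resulting tree absorbs the ordinary points with $i(x)=1$, one at a time, in nondecreasing order of $\psi$. No remaining point can take an internal node of this tree, because that node's sibling was absorbed with at least as high a score.

When these points are exhausted, the best move forms $Y_2$. Since $f(Y_2,J)>f(J,Y_1)$, the next move grafts $J$ beside $Y_2$, and the process repeats. The $g$th graft moves $J$ beside $Y_{g+1}$. For each $i\le g$, this leaves a tree consisting of $Y_i$ followed by the ordinary points with $i(x)=i$, added one at a time in sorted order. The remaining moves are merges, which preserve these nodes.

Assume that $\psi$ is correct and that the class sizes are as stated above. If $g=k$, each of these trees holds two extra points and all but $o(m)$ points of one class. Hence $\mathrm{DP}(\mathcal T)=1-o(1)$.

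In general, the class with $\psi=c$ is the $j$th in its tree, where $j=\lceil c/g\rceil$. For a $3/4-o(1)$ fraction of its pairs, both points are ordinary and the later one lies in the second half of the class. Such a pair has purity at least $(1-o(1))/(2j)$. Therefore
$$\mathrm{DP}(\mathcal T)\ge\frac{3-o(1)}{8k}\sum_{c=1}^k\frac1{\lceil c/g\rceil}\ge\frac{3-o(1)}{8}\cdot\frac gk\left(1+\frac12\log\frac kg\right)\ge\frac{h(g/k)}6$$
for large $n$. ∎
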